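# Robust PCA under Drift in Time and Space: Exact Minimax Limits in the Gaussian Spiked Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis when the covariance drifts along $d$ axes, such as time and location. Each site of a $d$-dimensional grid yields one $p$-dimensional Gaussian sample, with a rank-$k$ spike of strength between $\delta$ and $\mu\delta$ over white noise of variance $\sigma^2$. An oblivious adversary may change the covariance by $\Gamma$ between adjacent sites. We let $p\to\infty$ with $p\Gamma^d$ and $d,k,\delta,\mu,\sigma$ fixed. On large grids, nontrivial recovery of the subspace at a given site is possible below, and impossible above, an explicit value of $p(\Gamma/\delta)^d\sigma^4/\delta^2$ that depends only on $d$. We also find the exact minimax value of a cumulative Kullback–Leibler score for online estimators. For $d\ge3$ this value has a second phase transition, where the least favourable drift acquires a constant component. A polynomial-time algorithm, which stores order $p$ samples per region of the grid, reaches the threshold and approaches the minimax value.

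## 1 Introduction

Bienstock, Jeong, Shukla and Yun [1] introduced robust streaming PCA, in which the covariance of a stream moves by at most $\Gamma$ per step. They showed that the error stops decreasing at order $(p\Gamma)^{1/3}$. Under conditions on the signal strength, the noisy power method attains this rate up to logarithms.

In applications such as power grids, the covariance depends on location and operating conditions as well as on time. An estimator can borrow samples along each of these axes, and the adversary can turn the subspace along each. We ask how much drift can be survived, and how much can be learned below that limit. The observations are independent vectors

$$x_t\sim\mathcal N(0,\ A_tA_t^\top+\sigma^2I_p),\qquad A_t\in\mathbb R^{p\times k},\quad t\in\{1,\dots,n\}^d. \tag{1}$$

The case $d=1$ is the Gaussian model of [1].

Several axes create a geometric difficulty. Along a line, a moving subspace has a basis that moves no faster than the subspace does. Over a plane, with $k\ge2$, a basis carried around a loop may return rotated. This curvature acts like a magnetic field, and magnetic fields are known to break some sharp eigenvalue bounds [18]. We prove that curvature changes neither the threshold nor the minimax value.

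Our results hold as $p\to\infty$ with $d,k$, the signal and noise levels, and $p\Gamma^d$ fixed.

1. (Lower bound; Section 4) If $p(\Gamma/\delta)^d\sigma^4/\delta^2$ exceeds an explicit constant $\kappa_d$, the minimax projection distance tends to one on grids of any size. We also bound the cumulative score of every online estimator on large grids by an explicit function $\Psi$ (Theorem 1).
2. (Least favourable drift; Section 4) We find the spectrum of the hardest drift. It has an atom at frequency zero exactly when $d\ge3$ and the speed is below a second explicit value. The function $\Psi$ is not analytic at that value (Theorem 2).
3. (Algorithm analysis; Section 5) A spectral start, followed by power iterations taken in all orders, matches both bounds on large grids in polynomial time (Theorem 3). It is not an $O(pk)$-memory algorithm.

**Notation.** The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The projector onto a subspace or column space $V$ is $\Pi_V$, and $\mathrm{dist}(V,V')=\|\Pi_V-\Pi_{V'}\|$. For random matrices, $o(1)$ means convergence to zero in operator norm, in probability. We write $\int_\omega$ for $(2\pi)^{-d}\int_{\mathbb R^d}\mathrm d\omega$, and $w_d=\int_\omega\mathbf 1_{|\omega|\le1}$. The functions

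$$\ell(x)=\tfrac12\big(x-\log(1+x)\big),\qquad q(x)=\frac{x}{1+x}=2\ell'(x)$$

act on symmetric matrices through their eigenvalues.

## 2 Related work

**PCA under drift.** The closest work is [1], which gives rates for $d=1$. Its appendix notes that its cumulative guarantees become trivial on very long horizons. Luo et al. [2] prove dynamic regret bounds for Oja updates. These results identify neither a sharp threshold nor an exact value.

**Spiked models.** The stationary phase transition is described in [3, 4]. Reeves [5] gives variational formulas for the mutual information of finitely many coupled spiked matrices with a known prior. Our potential $\Phi$ is a Gaussian instance of that kind of formula. Sharp algorithmic thresholds for finitely many correlated views appear in [6, 7, 8], and our spectral matrix is of the same linearized message-passing type as those in [7, 8]. In our problem the correlations form an unknown matrix-valued kernel on a continuum, and the adversary chooses it.

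**Borrowed techniques.** We use Gaussian conditioning [9, 10] and the resolvent analysis of outliers [11]. Integrating the error of an algorithm to obtain an information bound follows [12, 13]. The telescoping in Appendix G is the "be the leader" argument [14]. Least favourable Gaussian spectra go back to Pinsker [15]. The atom for $d\ge3$ has the same mechanism as condensation in the spherical model [16]. Curvature is handled by the operator-valued Lieb–Thirring inequality of Laptev and Weidl [17] and their induction on the dimension.

## 3 Mathematical framework

**Definition 1.** Let $\mu\ge1$. The uncertainty set $\mathrm{Tu}_d(\delta,\Gamma)$ consists of the arrays $\mathcal A=(A_t)$ such that the $k$ nonzero eigenvalues of each $A_tA_t^\top$ lie in $[\delta,\mu\delta]$, and

$$\|A_tA_t^\top-A_{t'}A_{t'}^\top\|\le\Gamma\quad\text{for adjacent sites }t,t'.$$

The array is chosen before the samples are drawn. Throughout, $p\to\infty$, while $d,k,\delta,\sigma,\mu$ and

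$$\theta=\delta/\sigma^2>0,\qquad v=p^{1/d}\,\Gamma/\delta>0$$

are fixed and known. In this regime the subspace can turn by a constant angle across a cube of $p$ sites. The side $n$ may depend on $p$, and $T=n^d$.

**Definition 2.** An estimate is a $p\times k$ matrix $\hat U$ with orthonormal columns.

1. The *pointwise minimax error* at site $t$ is
$$\mathcal R^*(t)=\inf_{\hat U}\sup_{\mathcal A\in\mathrm{Tu}_d}\mathbb E\,\mathrm{dist}(\hat U,A_t),$$
where $\hat U$ may use all $T$ samples.
2. Order the sites lexicographically, so that the first coordinate is time. An *online* estimator computes $\hat U_t$ from the samples up to site $t$. The *minimax cumulative score* is
$$\mathcal S^*=\sup_{\text{online}}\ \inf_{\mathcal A\in\mathrm{Tu}_d}\ \frac1{kT}\sum_t\mathbb E\,\mathrm{tr}\,\ell\big(\hat U_t^\top A_tA_t^\top\hat U_t/\sigma^2\big).$$

The trace is the Kullback–Leibler divergence from pure noise of a fresh sample projected on $\hat U_t$. It measures the signal that the dimension reduction retains. For equal spikes of strength $\delta$ it is $\sum_i\ell(\theta\cos^2\psi_i)$, where the $\psi_i$ are the principal angles between $\hat U_t$ and $A_t$.

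**Definition 3.** For $m\in[0,1)$, $a\in[0,1]$ and $b>0$, put

$$f(m,a,b)=\frac{\theta m}{2}(a-bdv^2)-\ell(-m)-\int_\omega\ell\big(-(a-b|\omega|^2)_+\big).$$

Define

$$\Psi(\theta,v)=\sup f,\qquad \kappa_d=\frac{2(d+2)}{w_d\,(d+4)^{1+d/2}},\qquad v_*=(\kappa_d\theta^2)^{1/d}.$$

Thus $v<v_*$ means $p(\Gamma/\delta)^d\sigma^4/\delta^2<\kappa_d$. The first constants are $\kappa_1=6\pi/5^{3/2}$, $\kappa_2=8\pi/9$ and $\kappa_3=60\pi^2/7^{5/2}$.

## 4 Minimax lower bound

The first theorem places no restriction on memory or running time.

**Theorem 1 (Lower bound).** *In the setting of Section 3:*

*(a) If $v>v_*$, then $\mathcal R^*(t)\to1$ for every choice of grid sizes $n$ and sites $t$.*

*(b) If $n/p^{1/d}\to\infty$, then $\limsup\mathcal S^*\le\Psi(\theta,v)$.*

The hard instances are randomly rotated stationary fields. Such a field is described by a *spectrum*: a density $\rho\ge0$ on $\mathbb R^d$ and an atom $\rho_0\ge0$ at the origin, with

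$$\rho_0+\int_\omega\rho=1,\qquad\int_\omega|\omega|^2\rho\le dv^2.$$

The atom is the share of the signal in a constant component. Appendix B bounds the score on these fields by the maximum over $m\in[0,1)$ of

$$W_\rho(m)=\frac{\theta m\rho_0}{2}+\int_\omega\ell(\theta m\rho)-\ell(-m).$$

**Theorem 2 (Least favourable drift).** *We have $\Psi=\min_\rho\max_mW_\rho(m)$, and $\Psi>0$ if and only if $v<v_*$. For $v<v_*$, the maximizer $(m,a,b)$ of $f$ and the minimizing spectrum are unique, and*

$$q(\theta m\rho(\omega))=(a-b|\omega|^2)_+. \tag{2}$$

*This spectrum has $\rho_0>0$ if and only if $d\ge3$ and $v<v_c$, where*

$$v_c^d=\frac{2(d-2)\theta^2}{w_d\,(d+2+4\theta)}\Big(\frac{d-2}{d(d+2)}\Big)^{d/2}.$$

*For $d\ge3$, we have $v_c<v_*$, and $v\mapsto\Psi(\theta,v)$ is not real-analytic at $v_c$.*

The proof is in Appendix C. At $a=1$ the density in (2) behaves like $|\omega|^{-2}$ near the origin. For $d\ge3$ this has finite mass, and any remaining mass must go into the atom.

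## 5 Convergence analysis

From now on, scale the samples so that $\sigma=1$, and place site $t$ at $p^{-1/d}t$. There are then $p$ sites per unit volume.

A *field* on a box $\mathcal D\subset\mathbb R^d$ is a map $\xi\mapsto M(\xi)$ into positive semidefinite operators of constant finite rank on a real Hilbert space. Let $P(\xi)$ project onto the range of $M(\xi)$. Fix a large constant $C_0=C_0(d,\theta,\mu,v)$. The field is *admissible* if:

- $\theta P\preceq M\preceq C_0P$;
- $M$ is $C_0$-Lipschitz;
- $P$ is $v$-Lipschitz in each coordinate.

Appendix A.1 reduces the upper bounds to admissible fields. For a finite measure $\nu$ on $\mathcal D$, define

$$\mathcal E_\nu(Q)=\int\mathrm{tr}\,\ell(M^{1/2}QM^{1/2})\,\mathrm d\nu,\qquad\Phi(M;\nu)=\sup_Q\big\{\mathcal E_\nu(Q)-\mathrm{tr}\,\ell(-Q)\big\},$$

$$\mathcal F_\nu(S)=\int M^{1/2}\,q\big(M^{1/2}q(S)M^{1/2}\big)\,M^{1/2}\,\mathrm d\nu .$$

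Here and below, $Q$ ranges over trace-class operators with $Q\succeq0$ and $\|Q\|<1$.

### 5.1 A bound for every field

The potential $\Phi$ will be the total score that our algorithm collects on a given field. The next lemma bounds it from below whatever the curvature.

**Lemma 1.** *For every $\varepsilon>0$ there is $L$ such that, on any box $\mathcal D$ with all sides at least $L$, every admissible field of rank $k'\ge1$ satisfies*

$$\Phi(M;\alpha\,\mathrm{Leb}_{\mathcal D})\ge k'|\mathcal D|\big(\Psi-\varepsilon-(1-\alpha)\ell(C_0)\big),\qquad0<\alpha\le1.$$

### 5.2 Power iteration in all orders

The noisy power method multiplies by the block covariance matrices once, in chronological order. We keep the span of all their products up to a fixed length.

To start the iteration we use matrix-valued weights. Given data blocks $X_1,\dots,X_B$ with about $\alpha_jp$ rows each, a *filter* is a tuple of positive definite $r\times r$ matrices $K_j$ with $\|\sum_j\alpha_jK_j\otimes K_j\|<1$. It defines

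$$R=I+\sum_j\alpha_jK_j,\qquad H=\frac1p\sum_jq(K_j)\otimes X_j^\top X_j,\qquad\hat C=(R^{-1/2}\otimes I)\,H\,(R^{-1/2}\otimes I). \tag{3}$$

**Algorithm 1.** The input consists of the samples in a box $\mathcal D$, a cube $\mathcal D_0\subset\mathcal D$, and parameters $\eta_0,\epsilon_0,\epsilon,N$. Samples are assigned to the steps by independent coin flips.

1. *Spectral start.* Cut $\mathcal D_0$ into $B$ equal cells of diameter at most $\epsilon_0$. Form $X_j$ from a fraction $1-\eta_0$ of the samples in cell $j$, and put $r=Bk$. Fix a finite set of positive definite tuples that is $\epsilon_0$-dense among the $B$-tuples of positive semidefinite $r\times r$ matrices of norm at most $C_0$. For each filter in this set, compute the eigenvectors of $\hat C$ with eigenvalue at least one. Cut each eigenvector into its $r$ components in $\mathbb R^p$. Let $G_0$ be an orthonormal basis of the span of all components, followed by $k$ zero columns.
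2. *Iteration.* Cut $\mathcal D$ into equal cells of diameter at most $\epsilon$. Form new blocks $X_j$ from a fraction $1-\epsilon$ of the unused samples in each cell. With an independent standard Gaussian matrix $\Xi_0$, compute
$$V_0=\mathrm{ran}(G_0+\Xi_0/\sqrt p),\qquad V_{i+1}=V_i+\sum_jX_j^\top X_jV_i\quad(i<N). \tag{4}$$
3. *Output.* For $\xi\in\mathcal D$, compress to $V_N$ the sample covariance of the remaining samples in the cell of $\xi$. Return its top $k$ eigenvectors $\hat U(\xi)$.

**Lemma 2 (Iteration).** *Fix $N\ge0$ and finitely many blocks $X_j$ with $n_j$ rows, where $n_j/p\to\alpha_j>0$. Suppose all rows are independent $\mathcal N(0,I+M_t)$ with $M_t\succeq0$ and $\mathrm{tr}\,M_t=O(1)$. Let $\bar M_j$ be the average of $M_t$ in block $j$. Let $\bar{\mathcal F}$ be the map $\mathcal F$ for the values $\bar M_j$ with weights $\alpha_j$.*

*Let $G_0$ be deterministic, with bounded norm and $o(p)$ columns. Put $\bar S_0=G_0G_0^\top$ and $\bar S_{i+1}=\bar S_0+\bar{\mathcal F}(\bar S_i)$. Then, for every deterministic subspace $\mathcal U$ of dimension $o(p)$,*

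$$\Pi_{\mathcal U}\big(\Pi_{V_N}-q(\bar S_N)\big)\Pi_{\mathcal U}=o(1).$$

For the matrix $G_0$ of step 1, consider the corresponding continuum recursion

$$S_0=G_0G_0^\top,\qquad S_{i+1}=S_0+\mathcal F_\nu(S_i),\qquad\nu=\mathrm{Leb}_{\mathcal D}-(1-\eta_0)\mathrm{Leb}_{\mathcal D_0}. \tag{5}$$

**Lemma 3 (No direction is missed).** *Let $v<v_*$. There are $L_0,\eta_0,\epsilon_0$ with the following property when $\mathcal D_0$ has side $L_0$. For each fixed box $\mathcal D\supset\mathcal D_0$ there are $N_0$ and $c>0$ such that, with probability $1-o(1)$ uniformly over admissible fields of rank $k$, the matrix $G_0$ has $o(p)$ columns and*

$$P(\xi)S_{N_0}P(\xi)\succeq cP(\xi)\quad\text{for all }\xi\in\mathcal D.$$

**Theorem 3 (Matching upper bound).** *In the setting of Section 3:*

*(a) If $v<v_*$, there are $C,c>0$ such that, for $n\ge Cp^{1/d}$, Algorithm 1 gives $\mathrm{dist}(\hat U,A_t)\le1-c$ with probability $1-o(1)$. The probability bound is uniform over $t$ and $\mathcal A\in\mathrm{Tu}_d$.*

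*(b) For every $\varepsilon>0$ there is an online estimator whose worst-case cumulative score is at least $\Psi-\varepsilon-o(1)$ whenever $n/p^{1/d}\to\infty$.*

*Both estimators use a bounded number of products and factorizations of $O(p)\times O(p)$ matrices per $p$ sites. That number depends on $d,k,\theta,\mu,v$ and $\varepsilon$.*

Theorems 1 and 3 show that $v_*$ is the sharp threshold for pointwise recovery, and that

$$\lim\mathcal S^*=\Psi(\theta,v)\quad\text{whenever }n/p^{1/d}\to\infty.$$

Neither answer depends on $k$ or $\mu$, and there is no upper restriction on the horizon.

## 6 Conclusion

For Gaussian samples, fixed rank and an oblivious adversary, we found the critical drift and the exact cumulative score in every dimension. The exact value concerns the Kullback–Leibler score. For the projection distance we determine only the threshold, and leave the case $v=v_*$ open. The search over filters makes the constant in the running time large. We have not addressed what can be achieved with $O(pk)$ memory.

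## A Preparation for Detailed Proofs

### A.1 From arrays to fields

Interpolate the matrices $A_tA_t^\top$ multilinearly, and call the result $\tilde M$. It is $\theta v$-Lipschitz in each coordinate. Its top $k$ eigenvalues are at least $\theta-o(1)$, and the others are $o(1)$. By the Davis–Kahan theorem, its top rank-$k$ projector $P$ is $(v+o(1))$-Lipschitz in each coordinate.

The field $M=P\tilde MP$ agrees with the array at the sites. For large $p$ it is admissible for any fixed $\theta'<\theta$ and $v'>v$. The condition $v<v_*$ is open, and $\Psi$ is lower semicontinuous as a supremum of continuous functions. It therefore suffices to prove Theorem 3 for admissible fields.

### A.2 Technical lemmas

We have $\ell(x)\le\min(x^2/4,x/2)$ for $x\ge0$, and $\ell(-x)=\sum_{j\ge2}x^j/(2j)$ for $0\le x<1$. On positive operators, $q$ is monotone and $1$-Lipschitz. It satisfies $q(S)\succeq S/(1+\|S\|)$, and $q(\lambda S)\succeq\lambda q(S)$ for $\lambda\in[0,1]$.

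For trace-class $S\succeq0$,

$$\mathrm{tr}\,\ell(S)=\max_Q\big\{\tfrac12\mathrm{tr}(SQ)-\mathrm{tr}\,\ell(-Q)\big\},\quad\text{attained only at }Q=q(S). \tag{6}$$

The scalar case is calculus. For the general case, work in an eigenbasis of $Q$ and use $\sum_i\ell(S_{ii})\le\mathrm{tr}\,\ell(S)$. Uniqueness follows from strict concavity. We also use the identity

$$M^{1/2}q(M^{1/2}YY^\top M^{1/2})M^{1/2}=MY(I+Y^\top MY)^{-1}Y^\top M. \tag{7}$$

**Lemma 4.**

*(a) The map $\mathcal F_\nu$ is monotone, and its integrand is Lipschitz in $S$ and in bounded $M$. For $\lambda\in[0,1]$, $\mathcal F_\nu(\lambda S)\succeq\lambda\mathcal F_\nu(S)$. For bounded $S$ and $M$, $c\int MSM\,\mathrm d\nu\preceq\mathcal F_\nu(S)\preceq\int M\,\mathrm d\nu$ with $c>0$.*

*(b) In finite dimension, let $\Phi_s=\max_Q\{\mathcal E_\nu(Q)+\frac s2\mathrm{tr}\,Q-\mathrm{tr}\,\ell(-Q)\}$ for $s\ge0$. Every maximizer is $q(D)$ for a solution of $D=sI+\mathcal F_\nu(D)$. If $s>0$, the iteration $S\mapsto sI+\mathcal F_\nu(S)$ started at $sI$ converges to $D$.*

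*(c) If $\Phi(M;\nu)>0$, then $\|\int M\otimes M\,\mathrm d\nu\|>1$.*

*Proof.* Part (a) follows from (7) and the properties of $q$.

For (b), let $Q_*$ be a maximizer and put $D=sI+2\nabla\mathcal E_\nu(Q_*)$. Since $\mathcal E_\nu$ is convex, $Q_*$ also maximizes $\frac12\mathrm{tr}(DQ)-\mathrm{tr}\,\ell(-Q)$. Hence $Q_*=q(D)$ by (6), and $2\nabla\mathcal E_\nu(Q_*)=\mathcal F_\nu(D)$. By monotonicity the iterates stay below $D$. If one iterate dominates $\lambda D$ with $\lambda\le1$, the next dominates

$$sI+\lambda(D-sI)\succeq\big(\lambda+(1-\lambda)s/\|D\|\big)D.$$

These coefficients tend to one.

For (c), $\mathcal E_\nu(Q)\le\frac14\int\mathrm{tr}(MQMQ)\,\mathrm d\nu\le\frac14\|\int M\otimes M\,\mathrm d\nu\|\,\|Q\|_F^2$, whereas $\mathrm{tr}\,\ell(-Q)\ge\frac14\|Q\|_F^2$. ∎

## B Proof of Theorem 1

We use Theorem 2 and Lemma 2, which are proved independently in Appendices C and E. Write $\mathrm{KL}(X)$ for the divergence of the law of a collection of samples $X$ from that of independent $\mathcal N(0,I)$ vectors.

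### B.1 Information in a randomly rotated field

**Lemma 5.** *Let $M$ be a fixed Lipschitz field of $r\times r$ matrices on a cube, and let $O$ be a uniformly random $p\times r$ matrix with orthonormal columns. Given $O$, draw independent $x_t\sim\mathcal N(0,I+OM(\xi_t)O^\top)$. Suppose $p^{-1}$ times the counting measure of the $\xi_t$ converges weakly to Lebesgue measure $\nu$ on the cube. Then $\limsup\mathrm{KL}(X)/p\le\Phi(M;\nu)$.*

*Proof.* Let $Y_s=\sqrt{sp}\,O+\Xi$ with independent standard Gaussian $\Xi$. Write mmse for the minimum mean squared Frobenius error. The I-MMSE identity [12] states that $I(O;Y_u)=\frac p2\int_0^u\mathrm{mmse}(O|Y_s)\,\mathrm ds$, and it also holds conditionally on $X$. Therefore

$$I(O;X)\ge I(Y_u;X)=\frac p2\int_0^u\big[\mathrm{mmse}(O|Y_s)-\mathrm{mmse}(O|Y_s,X)\big]\,\mathrm ds. \tag{8}$$

The posterior given $Y_s$ is invariant under orthogonal maps that fix its columns. So the posterior mean lies in their span. Lemma 2 with $N=0$ gives

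$$\liminf\mathrm{mmse}(O|Y_s)\ge r-rq(s).$$

For $0<s'<s$, observing $Y_s$ is equivalent to observing $Y_{s'}$ and a conditionally independent $Y'_{s-s'}$. Run (4) from $V_0=\mathrm{ran}\,Y_{s'}$, with blocks given by small cells, and estimate $O$ by $\Pi_{V_N}Y'_{s-s'}/\sqrt{(s-s')p}$. The error is $\mathbb E\|(I-\Pi_{V_N})O\|_F^2+o(1)$.

Apply Lemma 2, let the cells shrink, and then let $N\to\infty$. By Lemma 4(b), the error tends to $r-\mathrm{tr}\,Q_{s'}$, where $Q_{s'}$ attains $\Phi_{s'}$. The function $s\mapsto\Phi_s$ is convex, with subgradient $\frac12\mathrm{tr}\,Q_s$. Letting $s'\uparrow s$ gives, for almost every $s$,

$$\limsup\mathrm{mmse}(O|Y_s,X)\le r-2\Phi_s'.$$

Fatou's lemma in (8), followed by the choice $Q=q(u)I$, yields

$$\liminf I(O;X)/p\ge\Phi_u-r\ell(u)-\Phi_0\ge\mathcal E_\nu(q(u)I)-\Phi_0.$$

Let $u\to\infty$ and use $\mathrm{KL}(X)+I(O;X)=\sum_t\mathrm{tr}\,\ell(M(\xi_t))=p\,\mathcal E_\nu(I)+o(p)$. ∎

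### B.2 Constructing the prior

Call a sequence of point sets in $\mathbb R^d$, with repetitions allowed, *regular* if every fixed box $\mathcal B$ contains $p|\mathcal B|+o(p)$ points, uniformly over its translates.

**Lemma 6.** *For every $\varepsilon>0$ there is a random rank-$k$ field $\theta P$ on $\mathbb R^d$, with $P$ being $v$-Lipschitz in each coordinate, that has the following property. If $X$ consists of the $T$ samples from a regular set in a cube whose side tends to infinity, then $\limsup\mathrm{KL}(X)/(kT)\le\Psi+\varepsilon$.*

*Proof.* **Step 1: Discretizing the spectrum.** Take the radial, compactly supported minimizing spectrum constructed in Appendix C. Put $\rho_\tau=(1-\tau)\min(\rho,1/\tau)$, which is continuous. For nonzero $\omega\in(2\pi/L)\mathbb Z^d$, set $\lambda_\omega=L^{-d}\rho_\tau(\omega)$. Choose $\lambda_0$ so that the weights sum to one.

Fix $\tau$ small, and then take $L$ large. Riemann sums, with $\ell(x)\le x/2$ at $\omega=0$, give $\lambda_0>0$ and

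$$\sum_\omega\lambda_\omega\omega_i^2\le(1-\tfrac\tau2)v^2,\qquad\max_m\Big\{L^{-d}\sum_\omega\ell(\theta mL^d\lambda_\omega)-\ell(-m)\Big\}\le\Psi+\frac\varepsilon2. \tag{9}$$

**Step 2: A periodic field.** Let $\gamma(\xi)$ have one coordinate $\sqrt{\lambda_0}$ and, for each pair $\pm\omega$ of positive weight, the coordinates $\sqrt{2\lambda_\omega}\cos(\omega\cdot\xi)$ and $\sqrt{2\lambda_\omega}\sin(\omega\cdot\xi)$. Then $|\gamma|=1$ and $|\partial_i\gamma|^2\le(1-\tau/2)v^2$. On $[0,L]^d$, put

$$M=\theta\gamma\gamma^\top\otimes I_k,\qquad\bar M=\int M\,\mathrm d\xi=\theta L^d\,\mathrm{diag}(\lambda_\omega)\otimes I_k.$$

If $S=sI+m\bar M$, then $M^{1/2}q(S)M^{1/2}$ is a constant multiple of $\gamma\gamma^\top\otimes I_k$, because $\cos^2+\sin^2=1$. So the iteration of Lemma 4(b) preserves this form. Its limit is $D=sI+m\bar M$, with $q(M^{1/2}q(D)M^{1/2})=m\,\gamma\gamma^\top\otimes I_k$. Using equality in (6) twice,

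$$\Phi_s=\mathrm{tr}\,\ell(sI+m\bar M)-kL^d\ell(-m).$$

Letting $s\downarrow0$ and using (9), we get $\Phi(M;\mathrm{Leb})\le kL^d(\Psi+\varepsilon/2)$.

**Step 3: Gluing.** Tile $\mathbb R^d$ by cubes of side $L$, and fix a $p\times k$ matrix $E$ with orthonormal columns. Each cube receives an independent uniform frame $O$ in the orthogonal complement of $E$. Let $\vartheta(\xi)$ be the minimum of $\pi/2$ and $v\sqrt{\tau/2}$ times the distance from $\xi$ to the boundary of its cube. Define $P=UU^\top$, where

$$U(\xi)=\cos\vartheta(\xi)\,E+\sin\vartheta(\xi)\,O\big(\gamma(\xi)\otimes I_k\big).$$

This frame is continuous across cubes, and $\|\partial_iU\|^2=(\partial_i\vartheta)^2+\sin^2\vartheta\,|\partial_i\gamma|^2\le v^2$. Since $\mathrm{dist}(U,U')\le\|U-U'\|$, the projector is $v$-Lipschitz in each coordinate.

The divergence is additive over cubes. In one cube, the samples with $\vartheta=\pi/2$ contribute at most $pkL^d(\Psi+\varepsilon/2)+o(p)$, by data processing and Lemma 5 in dimension $p-k$. By the chain rule and convexity, each other sample adds at most $k\ell(\theta)$. For fixed $\tau$, those samples form a fraction $O(1/L)$. Incomplete cubes contain a vanishing fraction of all samples. Taking $L$ large proves the lemma. ∎

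### B.3 Proving the theorem

Condition on any private randomness of the estimator. Suppose that $\hat U$ and a bounded $k\times k$ matrix $\hat B\succeq0$ are functions of the samples preceding a sample $x$. Comparison with the density $\mathcal N(0,I+\hat U\hat B\hat U^\top)$ shows that the chain-rule term of $x$ in $\mathrm{KL}(X)$ is at least

$$\tfrac12\,\mathbb E\big[x^\top\hat Uq(\hat B)\hat U^\top x-\log\det(I+\hat B)\big]. \tag{10}$$

**Part (b).** Use the prior of Lemma 6 and fix an integer $\beta$. For all but a vanishing fraction of sites $t$, the next $\beta+1$ sites lie in the same row. Their covariances differ from that at $t$ by $o(1)$.

Put $B_t=\hat U_t^\top A_tA_t^\top\hat U_t$. Project the next $\beta$ samples on $\hat U_t$ and subtract $I$ from their sample covariance. Clip the eigenvalues to $[0,\theta]$, and call the result $\hat B$. Then $\mathbb E\|\hat B-B_t\|=O(\beta^{-1/2})+o(1)$.

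For the sample $\beta+1$ places after $t$, expression (10) is thus at least $\mathbb E\,\mathrm{tr}\,\ell(B_t)-O(\beta^{-1/2})-o(1)$. Sum over $t$ and apply Lemma 6. Let $p\to\infty$, then $\beta\to\infty$ and $\varepsilon\to0$.

**Part (a).** Given an estimator at site $t$, let

$$\bar q=\inf_{\mathcal A}\ \frac1k\,\mathbb E\|\Pi_{A_t}\hat U\|_F^2.$$

Since $1-\mathrm{dist}^2(\hat U,A_t)\le\|\Pi_{A_t}\hat U\|_F^2/k$, it suffices to show that $\bar q\to0$.

Choose an integer $j$ so large that $\alpha=1+j^{-d}$ satisfies $v\alpha^{-1/d}\ge v_*$. Take a grid whose side divided by $n+p^{1/d}$ tends to infinity. Draw a second sample at each site of $j\mathbb Z^d$, and order these after all the original samples. After dilation by $\alpha^{1/d}$, the point set is regular and the allowed speed is $v\alpha^{-1/d}$, where $\Psi=0$. For every $\varepsilon>0$, Lemma 6 therefore gives a prior with divergence at most $k(\varepsilon+o(1))$ per sample.

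At each duplicated site away from the boundary, apply the translated estimator to the original samples. With $\hat B=\theta\bar qI$, expression (10) for the duplicate is at least $k\ell(\theta\bar q)$. Hence $\limsup\ell(\theta\bar q)\le\alpha j^d\varepsilon$ for every $\varepsilon>0$. ∎

## C Proof of Theorem 2

### C.1 Duality and the first threshold

Apply scalar (6) with $S=\theta m\rho(\omega)$ and $Q=(a-b|\omega|^2)_+$, and integrate. Since $a\le1$, every spectrum satisfies

$$f(m,a,b)\le W_\rho(m). \tag{11}$$

Put $\Omega^2=(d+4)v^2$ and consider the Epanechnikov density

$$\rho=\frac{d+2}{2w_d\Omega^d}\Big(1-\frac{|\omega|^2}{\Omega^2}\Big)_+.$$

It has mass one, second moment $dv^2$, and $\int_\omega\rho^2=\kappa_d/v^d$. So $W_\rho(m)\le\frac{m^2}4(\kappa_d\theta^2/v^d-1)$. For $v\ge v_*$, this gives $\Psi=\max_mW_\rho(m)=0$.

For $v<v_*$, take $b=a/\Omega^2$. As $a\downarrow0$,

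$$\max_mf=\frac{4a^2}{(d+4)^2}\Big(\theta^2-\frac{v^d}{\kappa_d}\Big)+O(a^3),$$

and therefore $\Psi>0$.

### C.2 The saddle point

Given $(m,a,b)\in(0,1)\times(0,1]\times(0,\infty)$, define $\rho$ by (2) and put $\rho_0=1-\int_\omega\rho$. Call the triple *critical* if

$$\rho_0\ge0,\qquad(1-a)\rho_0=0,\qquad\int_\omega|\omega|^2\rho=dv^2,\qquad\frac m{1-m}=\theta(a-bdv^2). \tag{12}$$

Suppose $\Psi>0$. On $\{f\ge\Psi/2\}$, the numbers $m,1-m,a,b,1/b$ are bounded away from zero. So $f$ has a maximizer. It is critical, because

$$\partial_af=\tfrac{\theta m}2\rho_0,\qquad\partial_bf=\tfrac{\theta m}2\Big(\int_\omega|\omega|^2\rho-dv^2\Big),\qquad\partial_mf=\tfrac12\Big(\theta(a-bdv^2)-\frac m{1-m}\Big).$$

At $a=1$, the first formula holds for the left derivative by monotone convergence.

Conversely, a critical triple gives equality in (11) and satisfies $W_\rho'(m)=0$. The function $W_\rho'(u)/u$ is strictly decreasing. Hence $m$ is the unique maximizer of $W_\rho$, and $W_\rho(m)>0$. By (11),

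$$\Psi=f(m,a,b)=\max_uW_\rho(u)>0.$$

Any other maximizer of $f$ has the same $m$ and gives equality in (11). This forces (2), so it has the same $a$ and $b$. Any minimizing spectrum also gives equality in (11) at this triple, and so satisfies (2) almost everywhere.

### C.3 The second transition

If $a=1$ and $b=\Omega^{-2}$, then $\theta m\rho=(\Omega^2/|\omega|^2-1)_+$. For $d\le2$ this has infinite mass. Thus a critical triple has $a<1$ and $\rho_0=0$.

For $d\ge3$,

$$\theta m\int_\omega\rho=\frac{2w_d\Omega^d}{d-2},\qquad\theta m\int_\omega|\omega|^2\rho=\frac{2w_d\Omega^{d+2}}{d+2}.$$

Put $y=dv^2/\Omega^2$ and $y_c=(d-2)/(d+2)$. Conditions (12) become

$$m=q(\theta(1-y)),\qquad v^d=\Big(\frac yd\Big)^{d/2}\,\frac{(d+2)\,\theta\,y\,q(\theta(1-y))}{2w_d},\qquad\rho_0=1-\frac y{y_c}\ge0.$$

On $(0,y_c]$, the logarithmic derivative of the expression for $v^d$ is at least $\frac{d+2}{2y}-\frac1{1-y}>0$. That expression runs from $0$ to $v_c^d$. So a critical triple with $a=1$ exists exactly when $v\le v_c$, and it has $\rho_0>0$ exactly when $v<v_c$. At $v_c$ we have $\Psi>0$, so $v_c<v_*$.

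The value of $f$ along this branch extends analytically across $v_c$. It equals $\Psi$ on the left. Just to the right it is smaller than $\Psi$, because the maximizer there has $a<1$. Hence $\Psi$ is not analytic at $v_c$. ∎

## D Proof of Lemma 1

### D.1 An eigenvalue bound with curvature

We use the following theorem of Laptev and Weidl [17]. Let $\gamma\ge3/2$, and let $W(x)$, $x\in\mathbb R$, be a measurable family of nonnegative compact operators on a separable Hilbert space. Then

$$\mathrm{tr}\Big(-\frac{\mathrm d^2}{\mathrm dx^2}-W\Big)_-^\gamma\le L_\gamma\int\mathrm{tr}\,W(x)^{\gamma+1/2}\,\mathrm dx,\qquad L_\gamma=\frac1{2\pi}\int(1-u^2)_+^\gamma\,\mathrm du. \tag{13}$$

Their induction for magnetic fields also works for matrix-valued connections, as follows.

**Lemma 7.** *Let $\mathsf A_1,\dots,\mathsf A_d$ be smooth skew-symmetric $k'\times k'$ matrix functions on a closed box $\mathcal D$. Let $\Delta\succeq0$ be the operator with quadratic form $\sum_i\int|(\partial_i+\mathsf A_i)\psi|^2$ on $H_0^1(\mathcal D;\mathbb R^{k'})$. For $\gamma\ge3/2$ and $\Lambda\ge0$,*

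$$\mathrm{tr}(\Lambda-\Delta)_+^\gamma\le k'|\mathcal D|\int_\omega(\Lambda-|\omega|^2)_+^\gamma.$$

*Proof.* We induct on $d$, starting from the identity for $d=0$. Solve $\partial_1\mathsf R=-\mathsf A_1\mathsf R$ with $\mathsf R=I$ on the initial face. The matrix $\mathsf R$ is orthogonal. Conjugation by it removes $\mathsf A_1$ and keeps the other $\mathsf A_i$ smooth and skew-symmetric.

Let $\Delta_x$ be the operator of the slice $\xi_1=x$. Put $W(x)=(\Lambda-\Delta_x)_+$ when the slice is nonempty, and $W(x)=0$ otherwise. After extending functions by zero, the form of $\Delta-\Lambda$ dominates that of $-\partial_1^2-W$. The min–max principle and (13) give

$$\mathrm{tr}(\Lambda-\Delta)_+^\gamma\le L_\gamma\int\mathrm{tr}(\Lambda-\Delta_x)_+^{\gamma+1/2}\,\mathrm dx.$$

Apply the induction hypothesis with exponent $\gamma+1/2$, and use $L_\gamma s_+^{\gamma+1/2}=\frac1{2\pi}\int(s-u^2)_+^\gamma\,\mathrm du$. ∎

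### D.2 Proving the lemma

The integrand of $\mathcal E$ is at most $k'\ell(C_0)$, so it suffices to treat $\alpha=1$. Fix $(m,a,b)$ with $a<1$ and $f(m,a,b)\ge\Psi-\varepsilon/2$. Let $\chi(\xi)$ be the minimum of one and the distance to $\partial\mathcal D$. By (6),

$$\mathrm{tr}\,\ell(M^{1/2}QM^{1/2})\ge\tfrac m2\mathrm{tr}(QM)-k'\ell(-m)\ge\tfrac{\theta m}2\chi^2\,\mathrm{tr}(QP)-k'\ell(-m).$$

Integrating and maximizing over $Q$ gives

$$\Phi(M;\mathrm{Leb})\ge\mathrm{tr}\,\ell\Big(\theta m\int\chi^2P\Big)-k'|\mathcal D|\,\ell(-m). \tag{14}$$

In bounding the right side we may assume that $P$ is smooth. Indeed, extend $P$ by clipping each coordinate, mollify, and take the top rank-$k'$ projector. By Davis–Kahan, this changes $P$ and $v$ by arbitrarily small amounts.

On a box we can write $P=UU^\top$ with a smooth orthonormal frame $U$. Let $\Delta$ be the operator of Lemma 7 for $\mathsf A_i=U^\top\partial_iU$. Define a map into $L^2(\mathcal D;\mathbb R^{k'})$ by $(Jw)(\xi)=\chi(\xi)U(\xi)^\top w$. Then $J^*J=\int\chi^2P$, and

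$$(\partial_i+\mathsf A_i)Jw=(\partial_i\chi)U^\top w+\chi U^\top(\partial_iP)w.$$

Since $P(\partial_iP)P=0$, this map of $w$ has squared Frobenius norm at most $k'((\partial_i\chi)^2+v^2\chi^2)$ at each point.

Take $Q=(a-b\Delta)_+$, which dominates $a-b\Delta$. Summing over an orthonormal basis of vectors $w$,

$$\mathrm{tr}(J^*QJ)\ge k'\int\big[(a-bdv^2)\chi^2-b|\nabla\chi|^2\big]=k'|\mathcal D|\big(a-bdv^2+O(1/L)\big).$$

The series of $\ell(-x)$ has positive coefficients and contains only powers $j\ge2$. So Lemma 7 applies term by term:

$$\mathrm{tr}\,\ell(-Q)\le k'|\mathcal D|\int_\omega\ell\big(-(a-b|\omega|^2)_+\big).$$

Finally, $J^*J$ and $JJ^*$ have the same nonzero eigenvalues, and (6) gives

$$\mathrm{tr}\,\ell(\theta mJ^*J)\ge\tfrac{\theta m}2\mathrm{tr}(J^*QJ)-\mathrm{tr}\,\ell(-Q).$$

Thus the right side of (14) is at least $k'|\mathcal D|(f(m,a,b)-O(1/L))$. ∎

## E Proof of Lemma 2

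Write $X_j=Z_j+W_j$, where the rows of $Z_j$ are $\mathcal N(0,M_t)$ and $W_j$ is an independent standard Gaussian matrix. Put $F_j=Z_j/\sqrt{n_j}$. Since the traces are bounded,

$$\mathbb E\|F_j\|_F^2=O(1),\qquad\mathbb E\|F_j^\top F_j-\bar M_j\|_F^2=O(1/p). \tag{15}$$

Enlarge $\mathcal U$ to contain $\mathrm{ran}\,G_0$ and all eigenvectors of the $\bar M_j$ with eigenvalue above $p^{-1/2}$. Its dimension remains $o(p)$, and $(I-\Pi_{\mathcal U})\bar M_j^{1/2}=o(1)$.

**Step 1: An exact representation.** Condition on the $Z_j$. Put $E_{j,i}=X_jV_{i-1}$, with $V_{-1}=\{0\}$, so that $V_i=V_{i-1}+\sum_jX_j^\top E_{j,i}$ for $i\geq1$. All these spaces have dimension $o(p)$. Choose nested orthonormal bases for them.

Suppose $W_j$ has been revealed adaptively on a subspace $V$, and $W_j^\top$ on a subspace $E$. Conditionally, $(I-\Pi_E)W_j(I-\Pi_V)$ is distributed as the same compression of a fresh Gaussian matrix.

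Hence, for a new basis vector $u$ of $V_{i-1}$, the vector $W_ju$ equals a fresh standard Gaussian vector modulo $E_{j,i-1}$. For a new basis vector $e$ of $E_{j,i}$, the vector $W_j^\top e$ equals a fresh standard Gaussian vector modulo $V_{i-1}$. Here we enlarge the probability space to supply the components inside the revealed spaces. Those components do not affect the spans.

Let $\mathsf V$ and $\mathsf E_j$ be the basis matrices of $V_{i-1}$ and $E_{j,i}$. By induction,

$$E_{j,i}=\mathrm{ran}\big(F_j\mathsf V+\Xi_j/\sqrt{n_j}\big),\qquad V_i=\mathrm{ran}\big(G_i+\Xi/\sqrt p\big),\qquad G_i=\big[G_0,\ (Z_j^\top\mathsf E_j/\sqrt p)_j\big].$$

The matrices $\Xi_j$ and $\Xi$ are standard Gaussian, have $o(p)$ columns, and are independent of the $Z_j$.

**Step 2: Computing the projectors.** Suppose $F,G,Y$ have bounded norms, with $Y^\top Y=I+o(1)$, $G^\top Y=o(1)$ and $F^\top Y=o(1)$. The formula for a projector gives

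$$F^\top\Pi_{G+Y}F=F^\top G(I+G^\top G)^{-1}G^\top F+o(1). \tag{16}$$

No independence is needed in (16).

By (15), $F_j^\top\Xi_j/\sqrt{n_j}=o(1)$. Apply (16) with $F=F_j$ and $G=F_j\mathsf V$. Using (15), (7) and the claim for $i-1$, we obtain

$$G_iG_i^\top=\bar S_0+\sum_j\alpha_j\bar M_j^{1/2}q\big(\bar M_j^{1/2}\Pi_{V_{i-1}}\bar M_j^{1/2}\big)\bar M_j^{1/2}+o(1)=\bar S_i+o(1).$$

In particular, $(I-\Pi_{\mathcal U})G_i=o(1)$. Also $\Pi_{\mathcal U}\Xi/\sqrt p=o(1)$, because both relevant dimensions are $o(p)$. So (16) applies with $F=\Pi_{\mathcal U}$ and $G=G_i$, and gives the claim for $i$. This last argument also covers $i=0$. ∎

## F Proof of Lemma 3

### F.1 The resolvent of a filter

**Lemma 8.** *Let the blocks be as in Lemma 2, and fix a filter $(K_j)$. There are real-analytic symmetric matrix functions $g(z)\succ0$ and $K_j(z)$ on $[0,1]$, with $K_j(0)=0$, $K_j(1)=K_j$ and $g(1)=I$, such that:*

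*(a) With probability tending to one, $\hat C$ has $o(p)$ eigenvalues in $[1,\infty)$.*

*(b) For every sufficiently small fixed $z>0$ and deterministic $\mathcal U$ of dimension $o(p)$, the compression to $\mathbb R^r\otimes\mathcal U$ of $(R\otimes I-zH)^{-1}-\mathcal L(z)^{-1}$ is $o(1)$. Here*

$$\mathcal L(z)=g(z)^{-1}\otimes I-\sum_j\alpha_jK_j(z)\otimes\bar M_j.$$

*Proof.* **Step 1: The limiting equation.** For $0\preceq g\preceq I$ and $z\in[0,1]$, put

$$\mathsf k_j(z,g)=z\big(K_j^{-1}+I-zg\big)^{-1},\qquad\mathsf T_z(g)=\Big(R-\sum_j\alpha_j\mathsf k_j(z,g)\Big)^{-1}.$$

Then $0\preceq\mathsf k_j\preceq K_j$, so $0\prec\mathsf T_z(g)\preceq I$. The derivative in $g$ is $E\mapsto\mathsf T_z(\sum_j\alpha_j\mathsf k_jE\,\mathsf k_j)\mathsf T_z$. With respect to the Frobenius norm, its norm is at most $\|\sum_j\alpha_jK_j\otimes K_j\|<1$.

Thus $\mathsf T_z$ is a contraction. Its fixed point $g(z)$ is analytic on $[0,1]$ by the implicit function theorem, and $g(1)=I$. Set $K_j(z)=\mathsf k_j(z,g(z))$.

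**Step 2: The noise.** Enlarge $\mathcal U$ as in Appendix E. By (15), deleting the part of the signal orthogonal to $\mathcal U$ changes $H$ by $o(1)$. After this deletion, $x_t=(y_t,w_t)\in\mathcal U\oplus\mathcal U^\perp$. The $w_t$ are standard Gaussian and independent of the $y_t$.

For $t$ in block $j$, put $\Lambda_t=q(K_j)$ and $Y_t=I_r\otimes w_t/\sqrt p$. Let

$$G=\Big(R\otimes I-z\sum_tY_t\Lambda_tY_t^\top\Big)^{-1}.$$

Let $G^{(t)}$ omit term $t$, and let $\hat g$ be $1/p$ times the partial trace of $G$ over $\mathcal U^\perp$. The sum has bounded norm with high probability, and $R\succ I$. So for small $z$ all these resolvents lie between $0$ and $I$.

Concentration of Gaussian quadratic forms, together with $\mathrm{rank}(G-G^{(t)})\le r$, gives $g_t:=Y_t^\top G^{(t)}Y_t=\hat g+o(1)$ uniformly in $t$. The Woodbury identity gives

$$zGY_t\Lambda_t=G^{(t)}Y_t\,\mathsf k_j(z,g_t). \tag{17}$$

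Take the normalized partial trace of $G(R\otimes I)=I+z\sum_tGY_t\Lambda_tY_t^\top$. By (17),

$$\hat gR=I+\hat g\sum_j\alpha_j\mathsf k_j(z,\hat g)+o(1).$$

Hence $\hat g=\mathsf T_z(\hat g)+o(1)$, and contraction gives $\hat g\to g(z)$.

The empirical spectral law of the noise block of $\hat C$ therefore converges to a compactly supported law on $[0,\infty)$. Its moment series is $r^{-1}\mathrm{tr}(Rg(z))$. This series has nonnegative coefficients and continues analytically along $[0,1]$. By Pringsheim's theorem its radius exceeds one, so the support is a compact subset of $[0,1)$. Interlacing proves (a).

**Step 3: The signal.** The Schur complement of the noise block in $R\otimes I-zH$ is

$$R\otimes I-\frac1p\sum_{s,t}\Theta_{st}\otimes y_sy_t^\top,\qquad\Theta_{st}=z\Lambda_t\mathbf 1_{s=t}+z^2\Lambda_sY_s^\top GY_t\Lambda_t.$$

The block matrix $\Theta$ has bounded norm with high probability and is independent of the $y_t$. By (17), $\Theta_{tt}=\mathsf k_j(z,g_t)=K_j(z)+o(1)$ uniformly in $t$.

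Condition on $\Theta$ and evaluate the double sum as a quadratic form at a unit vector. By the Gaussian Hanson–Wright inequality, it deviates from its mean by $u\in(0,1)$ with probability at most $2e^{-cu^2p}$. A net of size $e^{o(p)}$ turns this into convergence in operator norm. The Schur complement is therefore the compression of

$$R\otimes I-\sum_j\alpha_jK_j(z)\otimes(I+\bar M_j)+o(1)=\mathcal L(z)+o(1).$$

The matrix $\mathcal L(z)$ commutes with $I\otimes\Pi_{\mathcal U}$ up to $o(1)$. Inverting proves (b). ∎

### F.2 Choosing the parameters

Since $v<v_*$, we have $\Psi>0$. By Lemma 1, choose $L_0$ and $\eta_0$ so that $\Phi(M;(1-\eta_0)^2\mathrm{Leb}_{\mathcal D_0})>0$ for every nonzero admissible field. Put $\nu_0=(1-\eta_0)\mathrm{Leb}_{\mathcal D_0}$. Lemma 4(c) gives

$$\varrho:=\Big\|\int M\otimes M\,\mathrm d\nu_0\Big\|\ge\frac1{1-\eta_0}.$$

Suppose the rank is at most $k$, and choose a point $\xi_j$ in each of the $B$ cells. The ranges of the $M(\xi_j)$ span at most $r=Bk$ dimensions. So the finite set in step 1 contains a tuple within $\epsilon_0$ of an isometric copy of $(\varrho^{-2/3}M(\xi_j))_j$. For sufficiently small $\epsilon_0$, independent of the field,

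$$\Big\|\sum_j\alpha_jK_j\otimes K_j\Big\|=\varrho^{-1/3}+O(\epsilon_0)<1<\varrho^{1/3}+O(\epsilon_0)=\Big\|\sum_j\alpha_jK_j\otimes\bar M_j\Big\|. \tag{18}$$

Thus every admissible field of rank between $1$ and $k$ has a filter satisfying (18).

### F.3 Proving the lemma

Lemma 8(a) bounds the number of columns of $G_0$.

Fix a dense sequence in $\mathcal D$. Let $\mathcal U$ be spanned by the ranges of $M$ at its first $\lfloor\sqrt p\rfloor$ points. Lemma 8 holds along every sequence of fields. So there are events, of probability $1-o(1)$ uniformly in the field, on which the errors in part (b) tend to zero for every filter and every small rational $z>0$.

Suppose no $N_0$ and $c$ work on these events for all large $p$. Then for each $i$ there are a dimension $p_i\ge i$, a field, an outcome in the event, a point $\xi_i$, and a unit vector $e_i\in\mathrm{ran}\,P(\xi_i)$ with $e_i^\top S_ie_i<1/i$.

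Pass to a Hilbert space ultraproduct along a nonprincipal ultrafilter. Its elements are bounded sequences of vectors, modulo those whose norms tend to zero along the ultrafilter. We keep the same letters for the limiting operators. Continuous functions of bounded operators pass to this limit, and so do integrals of uniformly Lipschitz functions. The limiting field is admissible of rank $k$.

**The missed directions form a field.** Let $\mathcal N=\bigcap_N\ker S_N$. The $S_N$ increase with $N$, so $\mathcal N$ contains the unit vector $(e_i)$. This vector lies in the range of $M$ at the limit of the $\xi_i$.

Lemma 4(a) gives $S_{N+1}\succeq c\int MS_NM\,\mathrm d\nu$, and $\nu$ has full support. Hence every $M(\xi)$ preserves $\mathcal N$. Let $\mathcal N_0\subset\mathcal N$ be the closed span of the spaces $M(\xi)\mathcal N$. It is nonzero, invariant, and contained in the limit of $\mathcal U$.

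The restriction of $M$ to $\mathcal N_0$ has constant rank by continuity. It is therefore an admissible field of rank between $1$ and $k$. Choose a filter satisfying (18) for this restricted field.

**That filter detects a missed direction.** Restrict $\mathcal L(z)$ to the invariant space $\mathbb R^r\otimes\mathcal N_0$. At $z=0$ it equals $R\otimes I\succeq I$. At $z=1$ it has a negative direction, by (18). Let $z_1\in(0,1)$ be the first point where the bottom of its spectrum is zero.

Take a unit vector $w$ in this space, and put $w'=(R^{-1/2}\otimes I)w$. Then $(I\otimes S_0)w'=0$. Before the limit, $I\otimes S_0$ dominates the spectral projector of $\hat C$ on $[1,\infty)$, by the construction of $G_0$. So the spectral measure $\pi_{w'}$ of the limiting $\hat C$ at $w'$ is supported on $[0,1]$. By Lemma 8(b),

$$\langle w,\mathcal L(z)^{-1}w\rangle=\int\frac{\mathrm d\pi_{w'}(\lambda)}{1-z\lambda}$$

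for small rational $z$. Both sides are analytic on $[0,z_1)$, so the identity holds there.

The right side is at most $1/(1-z_1)$ for every unit $w$. But the norm of the restricted $\mathcal L(z)^{-1}$ tends to infinity as $z\uparrow z_1$. This contradiction proves the lemma. ∎

## G Proof of Theorem 3

Part (b) is trivial when $\Psi=0$. So assume $v<v_*$, and take $L_0,\eta_0,\epsilon_0$ from Lemma 3.

### G.1 One run of the algorithm

Fix $\mathcal D$, and condition on the sample assignments and on step 1. The remaining samples are independent of $G_0$, so Lemma 2 applies to step 2. By Lemma 4(a), its recursion differs from (5) after $N$ rounds by at most $C_N\epsilon+o(1)$, where $C_N$ does not depend on $\epsilon$.

Step 3 uses order $p$ fresh samples in a space of dimension $o(p)$. Its compressed covariance is therefore the compression of $I+M(\xi)$, up to $O(\epsilon)+o(1)$. Weyl's inequality gives, simultaneously for all $\xi\in\mathcal D$ and $i\le k$,

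$$\big|\lambda_i\big(\hat U^\top M\hat U\big)-\lambda_i\big(M^{1/2}q(S_N)M^{1/2}\big)\big|\le C_N'\epsilon+o(1). \tag{19}$$

Here $\lambda_i$ is the $i$-th largest eigenvalue. The $S_N$ increase and are uniformly bounded. By Lemma 3, there is $c_1>0$ such that, with probability $1-o(1)$,

$$M^{1/2}q(S_N)M^{1/2}\succeq c_1P\quad\text{on }\mathcal D,\text{ for all }N\ge N_0. \tag{20}$$

### G.2 Pointwise recovery

If $n\ge(L_0+1)p^{1/d}$, every site lies in a cube of side $L_0$ within the grid. Use that cube as $\mathcal D=\mathcal D_0$. Take $N=N_0$ and $\epsilon$ small. With probability $1-o(1)$, (19) and (20) give

$$c_1/2\le\lambda_k(\hat U^\top M\hat U)\le C_0\,\lambda_k(\hat U^\top P\hat U)=C_0\big(1-\mathrm{dist}^2(\hat U,A_t)\big).$$

This proves (a).

### G.3 The cumulative score

**Step 1: Comparison.** Fix $\eta\in(0,1)$ and suppose $0\preceq D\preceq(1-\eta)\mathcal F_\nu(D)$. By (20) and Lemma 4(a),

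$$S_{N_0+1}\succeq q(c_1)\int M\,\mathrm d\nu\succeq q(c_1)D.$$

If $S_i\succeq\lambda D$ with $\lambda\le1$, then $S_{i+1}\succeq\lambda\mathcal F_\nu(D)\succeq\frac\lambda{1-\eta}D$. So there is $N$, independent of the field and of $D$, such that

$$S_N\succeq D. \tag{21}$$

**Step 2: The online estimator.** Tile the grid by cubes of side $L>L_0$, and treat each cube separately. In $[0,L]^d$, let $\mathcal D_0=[0,L_0]^d$ and $\tau_j=L_0+j\eta$. Slab $j$ is the set where $\tau_{j-1}<\xi_1\le\tau_j$.

When time $\tau_j$ has passed, run Algorithm 1 on $[0,\tau_j]\times[0,L]^{d-1}$. At a site $\xi$ in slab $j+1$, output that run's estimate for the point $\xi-(\eta,0,\dots,0)$. This uses only earlier samples. At all remaining sites output any subspace, since scores are nonnegative.

**Step 3: Telescoping.** Let $\nu_j$ be $1-\eta$ times Lebesgue measure on slabs $1,\dots,j$. Let $Q_j=q(D_j)$ attain $\Phi^{(j)}=\Phi(M;\nu_j)$, and put $\Phi^{(0)}=0$. By Lemma 4(b),

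$$D_j=\mathcal F_{\nu_j}(D_j)\preceq(1-\eta)\mathcal F_\nu(D_j),$$

where $\nu$ is the measure of run $j$. There are finitely many runs per cube. Choose $N$ so that (21) holds for all of them, and then $\epsilon$ so that the error in (19) is at most $\eta+o(1)$.

The expected score at a site of slab $j+1$ is then at least $\mathrm{tr}\,\ell(M^{1/2}Q_jM^{1/2})$ at the shifted point, minus $O(k\eta)+o(1)$. Using $Q_j$ as a competitor for $\Phi^{(j-1)}$ gives

$$\Phi^{(j)}-\Phi^{(j-1)}\le\int_{\text{slab }j}\mathrm{tr}\,\ell(M^{1/2}Q_jM^{1/2})\,\mathrm d\xi.$$

Sum over $j\le j_*$, where $j_*$ is the last index with $\tau_{j_*+1}\le L$. The expected total score in the cube is at least

$$p\big(\Phi^{(j_*)}-O(k\eta L^d)-o(1)\big).$$

Slabs $1,\dots,j_*$ form a box with all sides at least $L-L_0-2\eta$. By Lemma 1, for $\eta$ small and $L$ large, the total is at least $pkL^d(\Psi-\varepsilon-o(1))$.

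This bound is uniform over fields and cubes, so we can add the expectations over any number of cubes. When $n/p^{1/d}\to\infty$, the incomplete cubes contain a vanishing fraction of the sites. This proves (b).

The numbers of filters, cells, rounds and runs per cube do not depend on $p$, which gives the stated operation count. ∎
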